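# Stable function requires nonreciprocal structure in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural responses constrain the wiring that produces them, but an activity pattern is a response only if the dynamics reach it. We ask which connectivity allows $D$ recurrently coupled threshold-linear neurons, driven by $I$ inputs, to produce $P$ specified steady states while remaining globally stable under every constant drive. For random stimuli and responses, we prove that reciprocal networks have a sharp capacity of $2(\sigma/m)^2I\ln(D/I)$ patterns, where $m$ and $\sigma^2$ are the mean and variance of a firing rate. The same limit binds every network satisfying diagonal stability, the standard sufficient condition for global stability. Nonreciprocal networks do far better. Their capacity is of the optimal order $D$ when $I$ is any fixed fractional power of $D$, and at least of order $\sqrt D$ when $I$ is only polylogarithmic. Between the two capacities stable solutions exist, and in every one of them the reciprocal part of the connectivity would fail to be stable on its own. This anatomical prediction needs no bound on synaptic weights.

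## I. INTRODUCTION

Many wiring diagrams can produce the same neural activity, so the most reliable anatomical predictions are those that all of them share. Biswas and Fitzgerald [1] developed this idea for threshold-linear networks in which every neuron is recorded. They described all weight matrices with given fixed points, and they identified the synapses whose sign is certain once the weights are bounded. Later work extended the theory to correlated patterns and general quadratic bounds [2].

These ensembles include networks that never reach the specified patterns, because a fixed point may be unstable or may compete with other attractors. Ref. [1] proposed restricting the ensemble by stability, and also asked whether function can require motifs that involve many synapses. Stability is hard to impose because it couples the rows of the weight matrix, which the fixed-point equations treat separately.

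Earlier work addresses parts of this problem. Gardner's method counts how many patterns can be fixed points, regardless of stability [3, 4]. In such calculations for binary networks, symmetric weights cost only a constant factor [5]. Local stability of graded memories has been studied by numerical optimization [6], and by random matrix methods for minimum-norm weights [7]. Asymmetry is known to help with storing limit cycles [8]. Global stability is usually guaranteed through *diagonal stability* [9, 10], a condition that also underlies equilibrium models in machine learning [11, 12]. More general Lyapunov conditions exist, but they involve exponentially many inequalities [13]. To our knowledge, the number of responses that a globally stable network can produce has not been determined, with or without symmetry.

Here we show that the answer depends strongly on reciprocity:

| Number of inputs | Reciprocal, or diagonally stable | All globally stable networks |
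|---|---|---|
| $I=D^\gamma$, $0<\gamma<1$ | $(2+o(1))(1-\gamma)(\sigma/m)^2D^\gamma\ln D$ | $\Theta(D)$ |
| $I=(\ln D)^6$ | $(2+o(1))(\sigma/m)^2(\ln D)^7$ | at least $c\sqrt D$ |

Stability turns out to be controlled by how far below threshold the silent neurons sit. These depths are the semi-constrained coordinates of Ref. [1]. A reciprocal network can use them only through one quadratic form, whereas a nonreciprocal network gains a second, nonnegative term.

Section II shows in a toy problem how responses alone can rule out stability. Section III gives two criteria that apply to arbitrary data. Section IV finds the capacity of reciprocal networks, and Section V treats nonreciprocal networks and draws the anatomical conclusion. Section VI discusses limitations and open questions. The remaining proofs are in the Appendices.

## II. A three-stimulus toy problem

Let one input take the values $x=-1,0,1$. Suppose that one neuron responds with rates $(1,0,1)$ and a second with rates $(0,1,0)$. A steady state obeys $y=\Phi(Wy+Ux+b)$, where $\Phi(h)=\max(h,0)$. Equivalently,
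$$(\mathrm{Id}-W)\,y=Ux+b+r,$$
where $r\ge0$ lists how far each neuron is below threshold. Write $r_1$ for the depth of the first neuron at $x=0$, and $r_2,r_3$ for the depths of the second at $x=\mp1$.

Adding the three equations with coefficients $(1,-2,1)$ eliminates $U$ and $b$:
$$(\mathrm{Id}-W)\begin{pmatrix}2\\-2\end{pmatrix}=\begin{pmatrix}-2r_1\\ r_2+r_3\end{pmatrix}.$$
Whatever the depths are, $W$ returns each component of $(2,-2)$ with gain at least one. Lemma 1 below then gives a single drive under which both $(2,0)$ and $(0,2)$ are steady states. No network with these responses is globally stable.

Now add a third neuron with rates $(0,0,1)$. The chain $y_3=\Phi(x)$, $y_1=\Phi(2y_3-x)$, $y_2=\Phi(1-y_1)$ produces all three tuning curves and has no loops. Stability is therefore a property of the whole population's responses. It is tested by combinations of patterns in which the input cancels.

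## III. Geometry of the stable solution space

**Network dynamics and notions of stability:** The rates $y\in\mathbb R^D$ evolve as
$$\frac{dy}{dt}=-y+\Phi(Wy+s).\tag{1}$$
A stimulus $x\in\mathbb R^I$ supplies the drive $s=Ux+b$. Self-synapses are allowed. The network *generates* responses $y^\mu\ge0$ to stimuli $x^\mu$, $\mu=1,\dots,P$, if each $y^\mu$ is a fixed point under $x^\mu$. As in Ref. [1], the responses of all neurons are specified.

We call a network

- *monostable* if it has exactly one fixed point for every $s\in\mathbb R^D$;
- *globally stable* if, in addition, all trajectories converge exponentially to that fixed point;
- *diagonally stable* if some positive diagonal $\Lambda$ satisfies $v^\top\Lambda Av>0$ for all $v\ne0$, where $A=\mathrm{Id}-W$;
- *reciprocal* if $\Lambda W$ is symmetric for some positive diagonal $\Lambda$.

Diagonal stability implies global stability [10]. It holds for all networks without loops and all monostable excitatory networks [14]. It also holds when the operator norm satisfies $\|W\|<1$, in which case Eq. (1) contracts Euclidean distances.

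The next fact is classical in linear complementarity [15].

**Lemma 1.** *If some $v\ne0$ has $v_i(Av)_i\le0$ for all $i$, the network is not monostable. Hence every monostable reciprocal network is diagonally stable.*

*Proof.* A vector $y\ge0$ is a fixed point exactly when $Ay-s$ is nonnegative and vanishes on the support of $y$. The positive and negative parts $v_\pm$ both satisfy this for $s=\min(Av_+,Av_-)$. If $\Lambda A$ is symmetric but not positive definite, an eigenvector with nonpositive eigenvalue is such a $v$. ∎

**Eliminating the inputs:** Collect the responses and stimuli as the columns of $Y\in\mathbb R^{D\times P}$ and $X\in\mathbb R^{I\times P}$. Call $R\in\mathbb R^{D\times P}$ *admissible* if $R\ge0$ entrywise and $R_{i\mu}=0$ whenever $Y_{i\mu}>0$. The network generates the responses exactly when $AY-UX-b\mathbf 1^\top$ is admissible. Define
$$V=\{a\in\mathbb R^P:\ Xa=0,\ \mathbf 1\cdot a=0\}.$$
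Let $\Pi$ be the orthogonal projector onto $V$, and let $H=\mathrm{Id}-\Pi$. A matrix has the form $UX+b\mathbf 1^\top$ exactly when it vanishes on $V$. Thus $W$ generates the responses, for suitable $U$ and $b$, if and only if some admissible $R$ satisfies
$$AYa=Ra\qquad\text{for all }a\in V.\tag{2}$$

**An exact test for diagonal stability:** A *certificate* is a nonzero positive semidefinite matrix $Q=\Pi Q\Pi$ such that $(YQ)_{i\mu}\le0$ whenever $Y_{i\mu}=0$.

**Proposition 2.** *If $Y$ has full column rank, the following are equivalent.*

1. *A diagonally stable network generates the responses.*
2. *A network with $\|W\|<1$ generates the responses.*
3. *Some admissible $R$ has $\sum_i(Ya)_i(Ra)_i>0$ for all nonzero $a\in V$.*
4. *No certificate exists.*

The proof is in Appendix A. The simplest candidate is $Q=\Pi$. Row $i$ of $YH$ is the least-squares affine fit to the tuning of neuron $i$. So if $V\neq\{0\}$, then $\Pi$ is a certificate unless some fit is negative at a stimulus where its neuron is silent.

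**A weaker requirement for nonreciprocal networks:** Define
$$F_R(a)=\sum_i(Ya)_i(Ra)_i+\sum_i\min\{(Ya)_i^2,(Ra)_i^2\}.\tag{3}$$

**Proposition 3.** *Suppose an admissible $R$ has $F_R(a)>0$ for all nonzero $a\in V$. Suppose also that $R$ vanishes on a group of neurons whose rows of $Y$ span $\mathbb R^P$. Then a globally stable network generates the responses.*

Appendix A gives the weights explicitly. The first sum in Eq. (3) is the form from Proposition 2, and it is positive only if $Ya$ and $Ra$ are positively correlated across neurons. The second sum is large whenever both vectors are spread over the same neurons, even if they are uncorrelated.

## IV. The capacity of reciprocal networks

**Random stimulus transformations:** From now on, the stimuli are independent and uniform on the unit sphere of $\mathbb R^I$. The rates $Y_{i\mu}$ are independent of the stimuli and of each other. They share a fixed bounded distribution on $[0,\infty)$ with mean $m$, variance $\sigma^2$, and probability of silence $p_0\in(0,1)$. The rates may be binary or graded. "With high probability" means with probability tending to one as $D\to\infty$. Put
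$$P_*=2\,\frac{\sigma^2}{m^2}\,I\,\ln\frac DI.\tag{4}$$

**Theorem 4.** *Fix $\varepsilon,\delta\in(0,1)$, and let $(\ln D)^6\le I\le D^{1-\delta}$. With high probability:*

*(a) if $P\le(1-\varepsilon)P_*$, a network with symmetric $W$ and $\|W\|<1$ generates the responses;*

*(b) if $P\ge(1+\varepsilon)P_*$, no diagonally stable network generates them. In particular, no monostable reciprocal network does.*

At a fixed number of inputs, more neurons therefore raise this capacity only logarithmically. Sparse activity is more effective: for binary rates that are active with probability $f$, the prefactor is $2(1-f)/f$. The limit comes from stability. For every $P$, the orthogonal projector onto the span of the responses is a symmetric solution, but it has a continuum of fixed points.

**A heuristic argument for the threshold:** An affine fit to a random tuning curve has mean $m$ and variance about $\sigma^2I/P$ at each stimulus. It is negative with probability roughly $q=\exp(-m^2P/2\sigma^2I)$. Only these rare entries of $R$ add to the trace of the form in Proposition 2. Controlling a $P\times P$ form should take about $P^2$ of them, and setting $qDP\approx P^2$ gives Eq. (4). Appendix C proves both directions.

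## V. The capacity of nonreciprocal networks

**Theorem 5.** *Fix $\delta\in(0,1)$. There are positive constants $c,C$, depending only on the rate distribution, and $c_\delta$, depending also on $\delta$, such that with high probability:*

*(a) if $I\ge(\ln D)^6$ and $P\le c\sqrt D$, a globally stable network generates the responses;*

*(b) if $I\ge D^\delta$ and $P\le c_\delta D$, a globally stable network generates the responses;*

*(c) if $P\ge C(D+I)$, no monostable network generates them.*

**How the depths are chosen:** In the construction (Appendix D), the first sum in Eq. (3) is negative, with size proportional to the *average* depth. We therefore want depths with a small average for which $Ra$ is large on a constant fraction of neurons, for every unit $a\in V$.

This is impossible on all of $\mathbb R^P$, as coordinate vectors show. It becomes possible on $V$ because a combination of patterns that cancels the input must involve many patterns. Part (a) exploits this with heavy-tailed depths. In part (b), each neuron is pushed below threshold only within a small cap of stimulus space.

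**A motif required by function:** Combining the two theorems gives a statement about every stable solution.

**Corollary 6.** *Let $D^\delta\le I\le D^{1-\delta}$ and $(1+\varepsilon)P_*\le P\le c_\delta D$. With high probability a globally stable network generates the responses, and every monostable network that generates them has these properties:*

1. *It is not reciprocal.*
2. *Its symmetric part $(W+W^\top)/2$ has an eigenvalue of at least one, and so is not monostable on its own.*
3. *It contains a directed loop, through at least two neurons, with an odd number of inhibitory synapses.*

## VI. DISCUSSION

We found the sharp capacity of stable reciprocal networks and, for polynomially many inputs, the order of the capacity of all globally stable networks. Over the wide range between them, function and stability together determine a feature of the wiring. Strong reciprocal feedback must be present, and nonreciprocal connections must hold it in check. This resembles inhibitory stabilization [16], but here it is deduced from steady-state responses alone.

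The results also bear on model fitting. Imposing diagonal stability is a convenient way to guarantee convergence [11, 12]. When all rates are specified, it can reduce capacity from a power of $D$ to a power of $\ln D$. Proposition 2 gives a semidefinite test of whether a dataset is compatible with this assumption.

Several limitations remain. We required exact responses and stability under every constant drive, including drives that no stimulus supplies. We assumed that all neurons are observed, and enough hidden neurons would permit a feedforward solution. We did not impose Dale's law or bound convergence times. Our constructions also use self-synapses. Dividing each row of $A$ by its diagonal entry removes them and preserves monostability, reciprocity and diagonal stability, but we have not shown that it preserves convergence in Theorem 5.

The main open questions are the exact constant in the nonreciprocal capacity and whether polylogarithmically many inputs already allow order $D$ patterns.

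## APPENDICES

### A. Criteria for stable solutions

We use the following version of Finsler's lemma, which follows from compactness of the sphere. If a continuous function, homogeneous of degree two, is positive on a subspace away from zero, then adding a large multiple of the squared distance to that subspace makes it positive away from zero everywhere. For $Y$ of full column rank, write $Y^+=(Y^\top Y)^{-1}Y^\top$.

**Proof of Proposition 2.** Statement 2 implies 1 with $\Lambda=\mathrm{Id}$. Given 1, Eq. (2) yields $Ya\cdot\Lambda Ra=Ya\cdot\Lambda AYa>0$ for nonzero $a\in V$. Since $\Lambda R$ is admissible, 3 follows.

Given 3, put $G=R+K(Y^+)^\top H$. For large $K$,
$$Ya\cdot Ga=Ya\cdot Ra+K|Ha|^2>0\qquad(a\ne0).$$
Hence $A_0=GY^++K'(\mathrm{Id}-YY^+)$ has a positive quadratic form for large $K'$. It also satisfies $A_0Ya=Ra$ on $V$. For small $t>0$, the matrix $W=\mathrm{Id}-tA_0$ has norm below one and satisfies Eq. (2) with $tR$. This proves 2.

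Finally, 3 fails exactly when the convex cone of forms $a\mapsto Ya\cdot Ra$ on $V$ misses the open cone of positive definite forms. By separation, this happens exactly when some nonzero positive semidefinite $Q=\Pi Q\Pi$ satisfies
$$\operatorname{tr}(QY^\top R)=\sum_{i,\mu}(YQ)_{i\mu}R_{i\mu}\le0$$
for all admissible $R$. That is the definition of a certificate. ∎

**Proof of Proposition 3.** Use the subscript $0$ for the rows in the given group and $1$ for the other rows. Choose $K,\gamma>0$ such that $F_R(a)+K|Ha|^2\ge2\gamma|a|^2$ on $\mathbb R^P$.

*The weights.* For $d>0$, define $D\times P$ matrices $G$ and $M$ by
$$G_1=R_1,\qquad G_0=\tfrac Kd\,(Y_0^+)^\top H,$$
$$M_1=Y_1+G_1,\qquad M_0=d\,(Y_0+G_0)+E,$$
where $E=-(Y_0^+)^\top(Y_1^\top M_1+KH)$ does not depend on $d$. Then $Y^\top M=d\,Y_0^\top Y_0=:N$ is symmetric and positive definite. Set
$$W=(Y-G)N^{-1}M^\top.$$
We have $AY=G$, and $G$ agrees with $R$ on $V$. So Eq. (2) holds.

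*An inequality.* If a number $w$ lies between $p$ and $q$, then
$$(p+q)w\ge pq+\min\{p^2,q^2\},\qquad (p+q)w\ge pq+w^2.$$
The first holds at both endpoints and is linear in $w$. The second is $(p-w)(w-q)\ge0$.

Now let each $w_i$ lie between $(Ya)_i$ and $(Ga)_i$. Using the first inequality on group 1 and the second on group 0 gives
$$Ma\cdot w\ \ge\ F_R(a)+K|Ha|^2+d|w_0|^2+Ea\cdot w_0\ \ge\ 2\gamma|a|^2-\frac{|Ea|^2}{4d}.$$
Fix $d$ so large that the right side is at least $\gamma|a|^2$.

*Convergence.* The vector $\alpha=N^{-1}M^\top y$ obeys the closed equation
$$N\dot\alpha=-M^\top\big[Y\alpha-\Phi((Y-G)\alpha+s)\big].$$
The secant slopes of $\Phi$ lie in $[0,1]$. So the difference $a$ of two solutions obeys $N\dot a=-M^\top w$, with each $w_i$ between $(Ya)_i$ and $(Ga)_i$. Therefore
$$\frac d{dt}\,a^\top Na\le-2\gamma|a|^2.$$
This flow is a strict contraction, so it has a unique equilibrium $\alpha_*$ that attracts exponentially. Since $\dot y=-y+\Phi((Y-G)\alpha+s)$, every trajectory of Eq. (1) converges exponentially to $\Phi((Y-G)\alpha_*+s)$. ∎

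**Proof of Corollary 6.** By Theorems 4(b) and 5(b), it suffices to derive the three properties for a monostable network that is not diagonally stable. Property 1 is Lemma 1. If the eigenvalue claim in property 2 failed, $\Lambda=\mathrm{Id}$ would give diagonal stability. The rest of property 2 is Lemma 1 again.

Suppose property 3 fails. By Lemma 1, $A$ reverses the sign of no nonzero vector, so all its principal minors are positive [15]. Ignore self-synapses, and in each strongly connected component label every neuron with the sign of a path from a fixed root. The labels are well defined because every closed walk is positive. Conjugating by them makes the off-diagonal entries of that block of $A$ nonpositive.

A matrix with nonpositive off-diagonal entries and positive principal minors satisfies the diagonal stability inequality [14], and conjugation by signs preserves this inequality. Since $A$ is block triangular, weighting the blocks on widely separated scales extends it to $A$. This is a contradiction. ∎

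### B. Probabilistic preliminaries

Rescale the rates to lie in $[0,1]$. A *profile* $u\in\mathbb R^P$ is distributed as a row of $Y$, and $\tilde u=u-m\mathbf 1$ is its centered version. Constants $c,C$ may change from line to line. Removing patterns only makes generation easier, so we always take $P$ at the extreme value in the statement being proved.

Besides the scalar Chernoff, Hoeffding and Bernstein inequalities, we use these standard results.

**(T1) Sampling** [17, 18]. Take $n$ independent samples and a class of sets with VC dimension at most $k$. With probability at least $1-e^{-k}$, all empirical frequencies are within $C\sqrt{k/n}$ of their probabilities. If $n\ge C(k/\beta)\ln(2/\beta)$, then with the same probability every set of probability at least $\beta$ contains a sample. Boolean combinations of a bounded number of half-spaces in dimension $O(P)$ allow $k=CP$.

**(T2) Anticoncentration.** The Paley–Zygmund inequality gives
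$$\mathbb P\big(\zeta^2\ge t\,\mathbb E\zeta^2\big)\ge(1-t)^2(\mathbb E\zeta^2)^2/\mathbb E\zeta^4,\qquad 0<t<1.$$
A linear combination $\zeta$ of independent centered variables with bounded kurtosis also has bounded kurtosis, and so $\mathbb P(\zeta>c\|\zeta\|_2)\ge c$ if $\zeta\not\equiv0$. A polynomial of degree at most $k$ in Gaussian variables has $\mathbb E\zeta^4\le9^k(\mathbb E\zeta^2)^2$ [19].

**(T3) Convex concentration** [20]. If $f$ is convex, then $\operatorname{Var}f(u)\le\mathbb E|\nabla f(u)|^2$ for any choice of subgradients. If $f$ is also $L$-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2/L^2}$.

**(T4) Matrix Bernstein** [21]. Let $S_i$ be independent centered $P\times P$ matrices with norm at most $L$. If $\sum\mathbb ES_iS_i^\top$ and $\sum\mathbb ES_i^\top S_i$ have norm at most $v$, then
$$\mathbb P\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le2P\exp\big[-t^2/(2v+2Lt/3)\big].$$

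**Lemma B1.** *There are $c_0,C_0>0$ such that the convex hull of $n\ge C_0P$ independent centered profiles contains the ball of radius $c_0$ about zero, with probability at least $1-e^{-P}$. The same holds with one coordinate deleted.*

*Proof.* By (T2), each half-space $\{w\cdot\tilde u>c_0\}$ with $|w|=1$ has probability at least $c$. By (T1), all of them contain a sample. ∎

In particular, any fixed group of at least $C_0P$ neurons has responses of full column rank with high probability.

**Lemma B2.** *With high probability,*
$$\kappa:=\max_{\mu\ne\nu}|x^\mu\cdot x^\nu|\le C\sqrt{\ln P/I}.\tag{B.1}$$
*If $I\to\infty$ and $P/I\to\infty$, then also, uniformly over $\mu\ne\nu$,*
$$\|X\|^2\le(1+o(1))\frac PI,\qquad H_{\mu\mu}=(1+o(1))\frac IP,\qquad |H_{\mu\nu}|\le\frac{C\sqrt{I\ln P}}P.\tag{B.2}$$

*Proof.* Eq. (B.1) is the spherical cap bound with a union bound. Let $\bar x^\mu=(x^\mu,I^{-1/2})$ and $\Sigma=\sum_\mu\bar x^\mu\bar x^{\mu\top}$. The vectors $\sqrt I\,\bar x^\mu$ are isotropic and subgaussian, so $\Sigma=(P/I)(\mathrm{Id}+o(1))$ in operator norm [18]. Since $H_{\mu\nu}=\bar x^\mu\cdot\Sigma^{-1}\bar x^\nu$, the first two claims of Eq. (B.2) follow.

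The Sherman–Morrison formula gives $|H_{\mu\nu}|\le|\bar x^\mu\cdot w|$, where $w=(\Sigma-\bar x^\mu\bar x^{\mu\top})^{-1}\bar x^\nu$. This vector is independent of $x^\mu$ and has norm at most $2I/P$ on the event above. The cap bound gives the last claim. ∎

We condition throughout on stimuli that satisfy the applicable bounds.

### C. Derivation of the reciprocal capacity

Write $L=\ln(D/I)$. In this appendix $P\asymp I\ln D=o(D)$ and $\ln P=o(I)$. Thus $\kappa\to0$, and $Y$ has full column rank with high probability. Constants may depend on $\varepsilon$ and $\delta$.

**Proof of Theorem 4(a).** We obtain each column of $R$ from the convex hull of the silent neurons' profiles. Locating such a hull through large deviations of half-spaces goes back to Ref. [22].

Let $\lambda=1+\varepsilon/4$. Fix $\mu$, delete coordinate $\mu$ from all profiles, and define the target $z_\nu=-m\lambda\,x^\nu\cdot x^\mu$ for $\nu\ne\mu$. Lemma B2 gives
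$$|z|_\infty=o(1),\qquad \frac{|z|^2}{2\sigma^2}\le(1-\varepsilon/2+o(1))L.$$

Let $\mathbb P'$ have density $\Gamma=\prod_\nu(1+z_\nu\tilde u_\nu/\sigma^2)$ relative to the law of a profile. Under $\mathbb P'$, the coordinates of $\tilde u$ are independent, with mean $z$ and variances $\sigma^2+o(1)$. The expansion $(1+t)\ln(1+t)=t+t^2/2+O(|t|^3)$ gives
$$\mathbb E'\ln\Gamma=(1+o(1))\frac{|z|^2}{2\sigma^2}.$$
Also $\operatorname{Var}'\ln\Gamma\le C|z|^2=O(L)$. Hence $\Gamma\le e^{(1-\varepsilon/3)L}$ with $\mathbb P'$-probability $1-o(1)$.

By (T2), every open half-space whose boundary passes through $z$ has $\mathbb P'$-probability at least $c$. Its original probability is therefore at least
$$\beta=\tfrac c2\,(I/D)^{1-\varepsilon/3}.$$

With high probability, every pattern has $n\ge p_0D/2$ silent neurons. Given column $\mu$ of $Y$, their other rates remain independent, and
$$n\beta\ge cID^{\delta\varepsilon/3}\gg P\ln(2/\beta).$$
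By (T1), except with probability $e^{-P}$, every such half-space contains one of their centered profiles. So $z$ is in their convex hull. Use its convex weights as column $\mu$ of $R$. A union bound over $\mu$ gives an admissible $R$ with
$$Y^\top R=m\big[\mathbf 1\mathbf 1^\top-\lambda X^\top X+(\lambda-1)\mathrm{Id}\big].$$
The diagonal entries of both sides are zero.

Put $G=R+m(Y^+)^\top(\lambda X^\top X-\mathbf 1\mathbf 1^\top)$. Then $G$ agrees with $R$ on $V$, and $Y^\top G=m(\lambda-1)\mathrm{Id}$. The symmetric matrix
$$A_0=\frac{GG^\top}{m(\lambda-1)}+\mathrm{Id}-YY^+$$
satisfies $A_0Y=G$. It is positive definite, since a null vector would equal $Ya$ with $G^\top Ya=0$. Take $W=\mathrm{Id}-tA_0$ for small $t>0$. ∎

**Proof of Theorem 4(b).** By Proposition 2, it suffices to find a certificate. We start from $\Pi$ and correct the few inequalities that it violates.

*Violations are rare.* For a profile $u$, put $z=\Pi u=\Pi\tilde u$. Let $H^\circ$ be $H$ with its diagonal set to zero, so that $\|H^\circ\|\le1$, and let $\zeta=-H^\circ\tilde u$. Whenever $u_\mu=0$,
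$$z_\mu=-m+\zeta_\mu+o(1).\tag{C.1}$$

Choose a small $\eta>0$ such that $t_1=m-3\eta$ is positive and $(1+\varepsilon)t_1^2/m^2>1+\varepsilon/2$. By Eq. (B.2), $\zeta_\mu$ has variance at most $(1+o(1))\sigma^2I/P$, and its summands are $o(I/P)$. Bernstein's inequality gives
$$\mathbb P(\zeta_\mu\ge t_1)\le q:=(I/D)^{1+\varepsilon/2}.$$

Set $\chi=\delta\varepsilon/2$, so that $qD\le PD^{-\chi}$. If $P\le D^{\chi/3}$, then $qDP\to0$, and $\Pi$ is a certificate with high probability. We may therefore assume $D^{\chi/3}<P\le D$. In this case
$$qP\le qD\le P^{1-\chi},\qquad P/I\asymp\ln P,\qquad |H^\circ_{\mu\nu}|\le CP^{-1/2}.\tag{C.2}$$

Call an event *overwhelming* if it fails with probability smaller than every power of $1/P$. Such events survive union bounds over all neurons and patterns. All variables below are bounded by powers of $P$, so the failures contribute negligibly to expectations.

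*A correction for one neuron.* We construct a function $w=w(u)\in V$ such that
$$\mathbb E\,wz^\top=0,\qquad \mathbb E\,ww^\top\preceq2q\,\mathrm{Id},\tag{C.3}$$
and, overwhelmingly,
$$|w|^2\le CP^{1-\chi},\qquad |w|_\infty\le\ln P,\qquad z_\mu-w_\mu\le-\eta\ \text{ whenever }u_\mu=0.\tag{C.4}$$

Hoeffding's inequality gives $\mathbb P(|\zeta_\mu|>t)\le2P^{-ct^2}$. Hence $|\zeta|_\infty\le\sqrt{\ln P}$ overwhelmingly. Since $q\ge P^{-C}$, it also follows that $\mathbb E(\zeta_\mu-t_1)_+^2\le Cq$. The function $|(\zeta-t_1)_+|$ is convex and 1-Lipschitz in $u$. By (T3), the event
$$\mathcal E=\{|(\zeta-t_1)_+|^2\le CP^{1-\chi}\}$$
is overwhelming. Let $t_2=m-2\eta$, and define the excess $e=(\zeta-t_2)_+$. On $\mathcal E$, both $|e|^2$ and the number of coordinates with $\zeta_\mu>t_2$ are $O(P^{1-\chi})$.

For a fixed vector $v\ge0$, the function $v\cdot e$ is convex in $u$. It has a subgradient of squared norm at most
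$$\sum_\mu v_\mu^2\,\mathbb 1\{\zeta_\mu>t_2\}.\tag{C.5}$$
Splitting a general $v$ into its positive and negative parts, (T3) gives $\operatorname{Cov}(e)\preceq2q\,\mathrm{Id}$.

Let $e'=\Pi(e-\mathbb Ee)$. We claim that $|e'-e|_\infty=o(1)$ overwhelmingly. We have $e'-e=-\mathbb Ee-H(e-\mathbb Ee)$ and $|\mathbb Ee|_\infty\le C\sqrt q$. The diagonal of $H$ contributes $O(1/\sqrt{\ln P})$.

For the remainder, let $v$ be the positive or negative part of a row of $H^\circ$. By Eqs. (C.2) and (C.5), the subgradient of $v\cdot e$ has norm $O(P^{-\chi/2})$ on $\mathcal E$. The supremum of the corresponding supporting affine functions at points of $\mathcal E$ is convex and $O(P^{-\chi/2})$-Lipschitz, and it agrees with $v\cdot e$ on $\mathcal E$. Applying (T3) to this supremum shows that $|v\cdot(e-\mathbb Ee)|\le P^{-\chi/4}$ overwhelmingly. This proves the claim.

Finally, remove the linear regression of $e'$ on $z$:
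$$w=e'-Tz,\qquad T=\sigma^{-2}\,\mathbb E\,e'z^\top.$$
Since $\mathbb Ezz^\top=\sigma^2\Pi$, we obtain $\mathbb Ewz^\top=0$ and
$$\mathbb Eww^\top+\sigma^2TT^\top=\operatorname{Cov}(e')\preceq2q\,\mathrm{Id}.$$
This proves Eq. (C.3) and gives $\|T\|\le C\sqrt q$. Hence $|Tz|^2\le CqP$, and Hoeffding's inequality gives $|Tz|_\infty=o(1)$ overwhelmingly. Thus $w=e+o(1)$ in every coordinate. Eq. (C.4) now follows from Eq. (C.1) and $\zeta_\mu-e_\mu\le m-2\eta$.

*Combining the corrections.* Let $z_i,w_i$ be these vectors for neuron $i$. Put $n_V=\dim V=(1-o(1))P$, and define
$$Q=\Pi-\Delta,\qquad \Delta=\frac1{\sigma^2n_V}\sum_{i=1}^D\big(z_iw_i^\top+w_iz_i^\top\big).$$

The matrices $z_iw_i^\top$ are independent and centered, and overwhelmingly have norm $O(P^{1-\chi/2})$. We have $|z|^2\le P$ always, and $|v\cdot z|\le\ln P$ overwhelmingly for each fixed unit $v$. Eq. (C.3) therefore gives
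$$\big\|\mathbb E|z|^2ww^\top\big\|\le2qP,\qquad \big\|\mathbb E|w|^2zz^\top\big\|\le3qP\ln^2P.$$
The total variance parameter is $O(P^{2-\chi}\ln^2P)$. After truncation and a negligible recentering, (T4) gives $\|\Delta\|\le P^{-\chi/3}$ overwhelmingly. The same bound holds for the matrix $\Delta^{(j)}$ that omits neuron $j$. In particular, $Q=\Pi Q\Pi$ is nonzero and positive semidefinite.

Row $j$ of $YQ$ is
$$Qz_j=z_j-\frac{|z_j|^2}{\sigma^2n_V}\,w_j-\frac{w_j\cdot z_j}{\sigma^2n_V}\,z_j-\Delta^{(j)}z_j.$$
The following estimates hold overwhelmingly.

- By (T3), $|z_j|^2/(\sigma^2n_V)=1+O(P^{-1/3})$.
- The coordinates of the third term are $O(P^{-\chi/2}\ln P)$.
- The matrix $\Delta^{(j)}$ is independent of neuron $j$, so Hoeffding's inequality bounds the coordinates of the last term by $P^{-\chi/3}\ln P$.

Thus $Qz_j=z_j-w_j+o(1)$, uniformly over coordinates and neurons. By Eq. (C.4), this is negative wherever neuron $j$ is silent. So $Q$ is a certificate. ∎

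### D. Derivation of the nonreciprocal capacity

**Reduction to a single random neuron.** By (T2), fix $c_1\in(0,1/4]$ such that $\mathbb P(|\tilde u\cdot a|\ge c_1)\ge2c_1$ for all unit $a$. Let $\mathcal S=\{\mu:u_\mu=0\}$. For a nonnegative random vector $\xi$, independent of $u$, define
$$\psi=\sum_{\mu\in\mathcal S}a_\mu\xi_\mu,\qquad S=\Big(\sum_{\mu\in\mathcal S}a_\mu^2\xi_\mu^2\Big)^{1/2}.$$

**Lemma D1.** *Fix $\eta\in(0,1)$. Suppose $\xi\in[0,B\ell]^P$, with $B,\ell\ge1$, satisfies:*

*(i) $\mathbb E\xi_\mu\le c_1^3\eta\ell/20$ for every $\mu$;*

*(ii) for every unit $a\in V$, all profiles outside a set of probability at most $c_1$ have $\mathbb P_\xi(\max\{|\psi|,S\}\ge\ell)\ge\eta$.*

*If $P\to\infty$ and $D\ge C_\eta BP$, the hypotheses of Proposition 3 hold with high probability.*

*Proof.* Form three groups of $n=\lfloor D/3\rfloor$ neurons, and put $\rho=c_1^3\eta/40$. Set $R=0$ on group 0 and on any leftover neurons. Group 0 has full rank by Lemma B1.

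*Group 1 supplies the second sum in Eq. (3).* Independently for each of its neurons, use the row
$$r_\mu=\xi_\mu\,\omega_\mu\,\mathbb 1\{u_\mu=0\}/\ell,$$
where the $\omega_\mu\in\{0,1\}$ are independent fair coins. Given $u$ and $\xi$, the variable $r\cdot a$ has second moment $(\psi^2+S^2)/4\ell^2$. Its fourth moment is at most three times the square of this. So whenever $\max\{|\psi|,S\}\ge\ell$, (T2) gives $|r\cdot a|\ge1/4$ with conditional probability at least $3/16$.

For $a\in V$ we have $u\cdot a=\tilde u\cdot a$. Thus (ii) implies, for each unit $a\in V$,
$$\mathbb P\big(|u\cdot a|\ge c_1,\ |r\cdot a|\ge c_1\big)\ge3c_1\eta/16.$$
By (T1), at least $c_1\eta n/8$ neurons satisfy both inequalities, simultaneously for all such $a$. The second sum in Eq. (3) is then at least $5\rho n$.

*Group 2 cancels the fluctuations of the first sum.* We have $0\le r_\mu\le B$ and $\mathbb Er_\mu\le\rho$. By Chernoff's bound, every column of $R$ sums to at most $2\rho n$ over group 1, with high probability.

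Fix $\mu$. Let $e^\mu$ be the sum of $R_{i\mu}\tilde u_i$ over group 1, with coordinate $\mu$ deleted. Condition on column $\mu$ of $Y$ and on the auxiliary variables. The coordinates of $e^\mu$ are then independent, centered and subgaussian, with variance proxy at most $2B\rho n$. Except with probability $e^{-P}$,
$$|e^\mu|\le C\sqrt{PB\rho n}\le c_0\rho n,$$
provided $C_\eta$ is large.

With high probability, at least $C_0P$ neurons of group 2 are silent in each pattern. Lemma B1 supplies nonnegative weights $R_{i\mu}$ on those silent in pattern $\mu$, with total $\rho n$, for which the weighted sum of centered profiles equals $-e^\mu$ off coordinate $\mu$.

Do this for every $\mu$. The matrix $(Y-m\mathbf 1\mathbf 1^\top)^\top R$ is now diagonal. Each diagonal entry is $-m$ times a column sum of $R$, and so is at least $-3\rho n$. Consequently $F_R(a)\ge2\rho n$ for all unit $a\in V$. ∎

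**Proof of Theorem 5(a).** We use depths with a $1/t$ tail, which respond to the $\ell_1$ norm of $a$ in the manner of stable random projections [23]. Take the $\xi_\mu$ independent in $[1,\ell P]$, with
$$\mathbb P(\xi_\mu\ge t)=1/t\qquad(1\le t\le\ell P).$$
Their mean is $1+\ln(\ell P)$. So (i) holds with $\eta=1/2$, $B=P$ and $\ell=C\ln P$ for large $C$.

Let $a\in V$ be a unit vector. Taking the inner product of $Xa=0$ with $x^\mu$ gives $|a_\mu|\le\kappa|a|_1$. Hence $1\le\kappa|a|_1^2$, and Eq. (B.1) yields
$$|a|_1\ge c(\ln P)^{5/4}\gg\ell.$$

The sum $\sum_{\mu\in\mathcal S}|a_\mu|$ has mean $p_0|a|_1$ and variance at most one. Coordinates below $1/P$ in magnitude contribute at most one to it. With probability $1-o(1)$, uniformly in $a$, the remaining coordinates therefore contribute at least $\ell$. For each of these, the event $|a_\mu|\xi_\mu\ge\ell$ has probability $|a_\mu|/\ell$, and these events are independent. So $\mathbb P_\xi(S\ge\ell)\ge1-e^{-1}$, which proves (ii). Lemma D1 applies once $D\ge CP^2$. ∎

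**Proof of Theorem 5(b).** Let $k=\lceil3/\delta\rceil$. Since $I\ge P^\delta$, Eq. (B.1) gives $P\kappa^k\le1$ for large $P$. Set
$$\eta=9^{-k}/4,\qquad \ell=20/(c_1^3\eta).$$
Let $\theta$ be a large constant, chosen last, and let $p$ be the probability that a standard normal variable exceeds $\theta$. For a standard Gaussian vector $g\in\mathbb R^I$, define
$$\xi_\mu=\varphi(g\cdot x^\mu),\qquad \varphi(t)=\mathbb 1\{t>\theta\}/p.$$
Then $\mathbb E\xi_\mu=1$, so (i) holds. The bound $B=1/(p\ell)$ is a constant, so it remains only to prove (ii).

*Large coordinates can be discarded.* Fix a unit $a\in V$, and put $\tau=\ell p$. Write $a=a'+a''$, where $a'$ contains the coordinates exceeding $\tau$ in magnitude. Let $v$ be the restriction of $a''$ to $\mathcal S$, and define $\psi_v,S_v$ with $v$ in place of $a$.

If some $\mu\in\mathcal S$ has $|a_\mu|>\tau$ and $\xi_\mu\ne0$, then $S>\ell$. Otherwise $(\psi,S)=(\psi_v,S_v)$. It therefore suffices to show that $\max\{|\psi_v|,S_v\}\ge\ell$ with probability at least $\eta$.

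*The small coordinates carry mass or carry input.* Except on a set of profiles of probability at most $c_1$,
$$|v|^2\ge2\ell^2p\qquad\text{or}\qquad|Xv|\ge p_0/4.\tag{D.1}$$
To see this, let $\beta=p_0\sqrt{c_1}/4$. If $|a''|\ge\beta$, then $|v|^2$ has mean at least $p_0\beta^2$ and variance at most $\tau^2$. For large $\theta$, Chebyshev's inequality gives the first alternative.

If $|a''|<\beta$, we use that $a'$ has at most $\tau^{-2}$ nonzero coordinates and that $\kappa\to0$:
$$|Xa''|^2=|Xa'|^2\ge(1-\kappa\tau^{-2})|a'|^2\ge1/4.$$
The vector $Xv$ has mean $p_0Xa''$ and total variance at most $\beta^2$. Chebyshev's inequality gives the second alternative, with failure probability at most $16\beta^2/p_0^2=c_1$.

*The first alternative.* Let $J=\mathbb E_\xi S_v^2=|v|^2/p\ge2\ell^2$. Since $\theta$ is fixed and $\kappa\to0$, we have $\mathbb E\xi_\mu^2\xi_\nu^2\le2/p^2$ for all $\mu\ne\nu$. Therefore
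$$\mathbb E_\xi S_v^4\le2J^2+\tau^2|v|^2/p^3=2J^2+\ell^2J\le3J^2.$$
By (T2), $S_v\ge\ell$ with probability at least $1/12\ge\eta$.

*The second alternative.* Now suppose $|v|^2<2\ell^2p$ and $|Xv|\ge p_0/4$. Expand $\varphi=\sum_j\varphi_jh_j$ in orthonormal Hermite polynomials. Then $\sum_j\varphi_j^2=1/p$. The coefficient $\varphi_1$ is the mean of a standard normal variable conditioned to exceed $\theta$, so $\varphi_1\ge\theta$. For unit vectors $x,x'$,
$$\mathbb E\,h_j(g\cdot x)\,h_{j'}(g\cdot x')=\delta_{jj'}(x\cdot x')^j.$$

Split $\psi_v=\psi_{\rm low}+\psi_{\rm high}$ into degrees at most $k$ and degrees above $k$. The degree-one term alone gives
$$\|\psi_{\rm low}\|_2\ge\varphi_1|Xv|\ge\theta p_0/4.$$
For $j>k$, the matrix with entries $(x^\mu\cdot x^\nu)^j$ has norm at most $1+P\kappa^k\le2$. Hence
$$\|\psi_{\rm high}\|_2^2\le2|v|^2/p\le4\ell^2.$$

By (T2), $|\psi_{\rm low}|\ge\theta p_0/8$ with probability at least $\frac9{16}9^{-k}$. For large $\theta$, Chebyshev's inequality gives $|\psi_{\rm high}|\le\theta p_0/16$ except with probability $\frac14 9^{-k}$. So, with probability at least $\eta$,
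$$|\psi_v|\ge\theta p_0/16\ge\ell.$$

This proves (ii). All the requirements on $\theta$ depend only on $\delta$ and the rate distribution. Lemma D1 therefore applies whenever $D$ exceeds a constant multiple of $P$. ∎

**Proof of Theorem 5(c).** This is Cover's counting argument [24]. In a monostable network $A_{11}>0$, by Lemma 1. The fixed-point equations then imply
$$Y_{1\mu}>0\iff\sum_{j\ne1}W_{1j}Y_{j\mu}+(Ux^\mu)_1+b_1>0.$$
Given the stimuli and the other neurons' responses, the right side can produce at most $(eP/(D+I))^{D+I}$ binary sequences. The activity of neuron 1 is independent of these data, and it matches a given sequence with probability at most $\max\{p_0,1-p_0\}^P$. The product of these two bounds tends to zero when $P\ge C(D+I)$ with $C$ large. ∎
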